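# A short proof of the risk bound for the Legendre projection estimator of a copula density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ngounou Bakam and Pommeret bounded the maximal quadratic risk of their rank-based Legendre estimator of a copula density over anisotropic ellipsoids. We give a short proof of this bound which uses no empirical process inequality and no estimate of derivatives. After an arcsine change of variable, a Legendre polynomial is a characteristic function, and the error of a rank is controlled by the variance of a binomial law. In dimension $d$ and at degree $N$, the argument also lowers the stochastic term from $N^{2d+4}/n$ to $N^{2d+2}/n$. The original statement needs two corrections: a lower bound on each degree, and a larger constant at degree one in high dimension. Examples show that neither can be avoided.

**Keywords:** Copula coefficients · Legendre polynomials · Ranks · Maximal risk

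## 1 Introduction

Let $\mathbf X=(X_1,\dots,X_d)$, $d\ge2$, be a random vector with continuous marginal distribution functions $F_1,\dots,F_d$, and write $I=[0,1]$. The copula of $\mathbf X$ (Sklar, 1959) is the distribution function of
$$\mathbf U=(F_1(X_1),\dots,F_d(X_d)).$$
When $\mathbf U$ has a density $c$ on $I^d$, it is called the copula density. As the margins are unknown, $\mathbf U$ is not observed, and $c$ is estimated from ranks.

Orthogonal expansions are a common tool for this problem. Legendre polynomials were used by Kallenberg and Ledwina (1999) to test independence and by Kallenberg (2009) to estimate bivariate copula densities. A series estimator with uniform margins appears in Kiwitt and Neumeyer (2008), and wavelet estimators in Genest et al. (2009) and Autin et al. (2010). For recent work on the coefficients themselves, see Kossumov et al. (2026).

Ngounou Bakam and Pommeret (2020), abbreviated NP below, study the Legendre estimator in any dimension. Their main result, Proposition 8, bounds its maximal risk over an ellipsoid. Its proof combines the Dvoretzky–Kiefer–Wolfowitz inequality, with the sharp constant of Massart (1990), and uniform bounds on the Legendre polynomials and their derivatives. Reeve (2024) has since shortened the proof of Massart's inequality, but we know of no other route to the risk bound. All references to NP are to the arXiv text; we have not consulted the later journal version.

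In this paper we remove these ingredients. We keep from NP the use of Parseval's identity and the comparison with the case of known margins. The rest follows from one change of variable, $u=\cos^2\theta$, which suits the polynomials and the ranks at the same time. The only inputs are the generating function of the Legendre polynomials and the variance of a binomial law.

The individual devices are classical. They are the positive cosine expansion of the Legendre polynomials (Szegő, 1975, Section 4.9), the increment inequality for characteristic functions, the arcsine transformation of a proportion (see Anscombe, 1948), and the size-biased binomial law (see Arratia et al., 2019). Comparing a single rank with its uniform variable in mean square goes back at least to Hájek (1961). Our contribution is to combine them, and each is derived where it is used.

Section 2 recalls the estimator and Section 3 states the results. Section 4 explains the two corrections and compares the proofs, and Section 5 concludes. The proofs are in the Appendix.

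## 2 Construction of the estimator

The Legendre polynomials $L_m$, $m\in\mathbb N=\{0,1,\dots\}$, are defined by
$$\sum_{m\ge0}L_m(x)s^m=(1-2xs+s^2)^{-1/2},\qquad |x|\le1,\ |s|<1.\tag{1}$$
The functions $Q_m(u)=\sqrt{2m+1}\,L_m(2u-1)$ form an orthonormal basis of $\mathbb L^2(I)$. Hence the products $\mathbf Q_{\mathbf m}(\mathbf u)=\prod_jQ_{m_j}(u_j)$, $\mathbf m\in\mathbb N^d$, form one of $\mathbb L^2(I^d)$. The copula coefficients are
$$\rho_{\mathbf m}=\mathbb E\,\mathbf Q_{\mathbf m}(\mathbf U).$$
If $c\in\mathbb L^2(I^d)$, they are the coordinates of $c$ in this basis. For every copula, $\rho_{\mathbf 0}=1$, and $\rho_{\mathbf m}=0$ when $\mathbf m$ has exactly one nonzero component.

Given independent copies $\mathbf X_1,\dots,\mathbf X_n$ of $\mathbf X$, define vectors $\mathbf U_i$ and $\widehat{\mathbf U}_i$ by
$$U_{ij}=F_j(X_{ij}),\qquad \widehat U_{ij}=\frac1n\sum_{k=1}^n\mathbb 1(X_{kj}\le X_{ij}).$$
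When $\mathbf m$ has at most one nonzero component, $\widehat\rho_{\mathbf m}$ is the known value $\rho_{\mathbf m}$. Otherwise
$$\widehat\rho_{\mathbf m}=\frac1n\sum_{i=1}^n\mathbf Q_{\mathbf m}(\widehat{\mathbf U}_i).$$
For $\mathbf N\in\mathbb N^d$, the estimator of NP is
$$\widehat c^{[\mathbf N]}=\sum_{\mathbf m\le\mathbf N}\widehat\rho_{\mathbf m}\mathbf Q_{\mathbf m},$$
where the order is componentwise. We write $N_{\max}=\max_jN_j$, and $|\mathbf m|$ for the Euclidean norm of $\mathbf m$.

## 3 Some properties of the estimator

### 3.1 Elementary properties

The first bound holds for every copula, with or without a density.

**Proposition 1.** *For all $n\ge1$ and $\mathbf m\in\mathbb N^d$,*
$$\mathbb E(\widehat\rho_{\mathbf m}-\rho_{\mathbf m})^2\le\frac{(1+2|\mathbf m|)^2}{n}\prod_{j=1}^d(2m_j+1).$$

### 3.2 Minimax results

For $\boldsymbol\beta\in(0,\infty)^d$, let $\mathcal F_{\boldsymbol\beta}(L)$ be the set of copula densities $c\in\mathbb L^2(I^d)$ such that
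$$\sum_{\mathbf m\in\mathbb N^d}\rho_{\mathbf m}^2\Big(1+\sum_{j=1}^dm_j^{\beta_j}\Big)<L.\tag{2}$$
We take $L>1$, since the set is empty otherwise. Put $b^{-1}=\sum_j\beta_j^{-1}$, so that $b<\beta_j$ for each $j$.

**Proposition 2.** *For all $n\ge1$, $\mathbf N\in\mathbb N^d$ and $c\in\mathcal F_{\boldsymbol\beta}(L)$,*
$$\mathbb E\|\widehat c^{[\mathbf N]}-c\|_2^2\le\frac{(1+2|\mathbf N|)^2}{n}\prod_{j=1}^d(N_j+1)^2+(L-1)\max_j\,(N_j+1)^{-\beta_j}.\tag{3}$$

Proposition 8 of NP assumes
$$(\mathbf H')\qquad N_{\max}=\big\lfloor n^{1/(2d+b+4)}\big\rfloor.$$
It asserts that, for every $n$, the maximal risk over $\mathcal F_{\boldsymbol\beta}(L)$ is less than $\alpha\,n^{-b/(2d+b+4)}$, where
$$\alpha=(8d^2+2)3^d+Ld.$$
A condition on the largest degree alone cannot control the bias (Example 1). The proof in NP also uses, without stating it, the inequality
$$N_j^{-\beta_j}\le d\,N_{\max}^{-b},\qquad j=1,\dots,d,\tag{4}$$
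which is automatic when $N_1=\dots=N_d$. We need only the weaker condition
$$(\mathbf H'')\qquad (N_j+1)^{-\beta_j}\le d\,n^{-b/(2d+b+4)},\qquad j=1,\dots,d.$$
The main result is the following.

**Proposition 3.** *Assume $(\mathbf H')$ and $(\mathbf H'')$. Then, for every $n\ge1$,*
$$\sup_{c\in\mathcal F_{\boldsymbol\beta}(L)}\mathbb E\|\widehat c^{[\mathbf N]}-c\|_2^2<(A+Ld)\,n^{-\frac b{2d+b+4}},$$
*where*
$$A=(1+2\sqrt d)^2\,(1+1/N_{\max})^{2d}\le(8d+2)4^d.$$
*Moreover:*

*i) $A+Ld\le\alpha$ whenever $N_{\max}\ge2$, and for every $n$ when $d\le8$;*

*ii) under $(\mathbf H')$, condition (4) implies $(\mathbf H'')$. In particular, $(\mathbf H')$ suffices for equal degrees.*

**Remark 1.** The rate of NP thus holds for all $d$ and $n$. Our constant exceeds $\alpha$ only when $N_{\max}=1$ and $d\ge9$. In that range the bound with $\alpha$ is false in general: it fails for every $d\ge32$ (Example 2). We do not decide whether $\alpha$ remains valid for $N_{\max}=1$ and $9\le d\le31$. The argument of NP does not cover this case either (Section 4.1).

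Inequality (3) also shows that other degrees give a faster rate.

**Corollary 1.** *Let $\gamma=b/\min_j\beta_j<1$, $\tau=n^{1/(b+2+2\gamma)}$ and $N_j=\lfloor\tau^{b/\beta_j}\rfloor$. Then, for every $n\ge1$,*
$$\sup_{c\in\mathcal F_{\boldsymbol\beta}(L)}\mathbb E\|\widehat c^{[\mathbf N]}-c\|_2^2<\big((8d+2)4^d+L\big)\,n^{-\frac b{b+2+2\gamma}}.$$

Since $2+2\gamma<2d+4$, the rate in Proposition 3 is not the minimax rate. We do not claim that the rate in Corollary 1 is optimal.

## 4 Examples and comparisons

Nothing in this section is used in the proofs.

### 4.1 The two corrections

**Example 1 (every degree must grow).** Take $k\ne j$ and put
$$m=N_j+1,\qquad \kappa=\min\{1/9,\,(L-1)/4\},\qquad \varepsilon^2=\kappa\,m^{-\max(1,\beta_j)}.$$
Let $c(\mathbf u)=1+\varepsilon Q_m(u_j)Q_1(u_k)$. By Lemma 1 below, $Q_m(u_j)^2Q_1(u_k)^2\le3(2m+1)\le9m$, so $c$ is a copula density. The sum in (2) is at most $1+3\kappa<L$. The estimator omits the coefficient $\varepsilon$, so its risk is at least $\varepsilon^2$.

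If one degree stays fixed, as $(\mathbf H')$ allows, the risk therefore does not tend to zero. When all $\beta_j\ge1$, the example also shows that $(\mathbf H'')$ is necessary up to a constant factor.

**Example 2 (the constant at degree one).** Take $\mathbf N=\mathbf 1=(1,\dots,1)$. For $n=1$ and $c=1$, the risk equals
$$\sum_{r=2}^d\binom dr3^r=4^d-3d-1.$$
With $L=2$, this exceeds $\alpha$ for all $d\ge32$. The discrepancy arises because NP apply the bound $Q_m^2\le3m$ also at $m=0$. At $\mathbf N=\mathbf 1$, their factor $3^d$ should be $4^d-3d-1$, which is larger as soon as $d\ge3$.

The failure is not special to $n=1$. Fix any $n$ and a common value $\beta_j=\beta$, and let $d\to\infty$, so that $(\mathbf H')$ gives $N_{\max}=1$. The polynomial densities
$$g(u)=2\,\mathbb P\big(\mathrm{Bin}(2k+1,u)>k\big),\qquad h=2-g,$$
converge in $\mathbb L^1$, as $k\to\infty$, to the uniform densities on $[1/2,1]$ and $[0,1/2]$. Fix $k$ so that one draw from $g$ exceeds $n-1$ independent draws from $h$ with probability at least $0.9$. The copula density
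$$c(\mathbf u)=\tfrac12\prod_jg(u_j)+\tfrac12\prod_jh(u_j)$$
satisfies $\|c\|_2^2\le2^d$. It therefore satisfies (2) with $L=(2+d(2k+1)^\beta)2^d$, and then $\alpha=O(d^23^d)$.

With probability at least $2^{-n}0.9^d$, we have $\widehat{\mathbf U}_1=\mathbf 1$. On this event $|6\widehat U_{ij}-2|\le\max(2,4-6/n)<4$ for $i\ge2$, so
$$\widehat c^{[\mathbf 1]}(\mathbf 1)=\frac1n\sum_{i}\prod_j(6\widehat U_{ij}-2)-\frac{3d}n=(1+o(1))\frac{4^d}n.$$
The Cauchy–Schwarz inequality gives $\widehat c^{[\mathbf 1]}(\mathbf 1)^2\le4^d\|\widehat c^{[\mathbf 1]}\|_2^2$. Hence the risk is at least $(1+o(1))\,2^{-n}n^{-2}\,3.6^d$, which eventually exceeds $\alpha$.

### 4.2 Comparison with the original proof

| Step | NP | This paper |
|---|---|---|
| Ranks | Massart's inequality, then integration of its tail | Variance of a binomial law |
| Polynomials | Quoted bounds on $Q_m$ and $Q_m'$, then a Taylor expansion | Factorization of (1) |
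| Sum over $\mathbf m\le\mathbf N$ | A counting lemma | Sum of the first odd numbers |
| Bias | Partition of the omitted indices | Smallest omitted weight |
| Stochastic term | $N_{\max}^{2d+4}/n$ | $N_{\max}^{2d+2}/n$ |

The gain of $N_{\max}^2$ has a simple cause. A Legendre polynomial is steepest at the ends of $I$, where ranks are most accurate. Two separate uniform bounds miss this compensation, while the angular variable takes it into account.

## 5 Conclusion

The risk bound for the Legendre estimator needs only a second moment for one rank at a time. On the arcsine scale, this moment is bounded by a binomial variance. The resulting inequality (3) holds for every sample size and every vector of degrees, and the corrected theorem of NP follows by substitution. It would be interesting to know whether the same estimator attains, for every $\boldsymbol\beta$, the rate $n^{-b/(b+1)}$ familiar from ordinary density estimation.

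## APPENDIX: Proofs

For $u=\cos^2\theta$ with $\theta\in[0,\pi/2]$, set $z(u)=e^{2\mathrm i\theta}$. This point of the unit circle has real part $2u-1$. Put
$$P_{\mathbf m}(\mathbf u)=\prod_{j=1}^dL_{m_j}(2u_j-1).$$
We use one lemma for the polynomials and one for the ranks.

**Lemma 1.** *For all $\mathbf u,\mathbf v\in I^d$,*
$$|P_{\mathbf m}(\mathbf u)|\le1,\qquad |P_{\mathbf m}(\mathbf v)-P_{\mathbf m}(\mathbf u)|^2\le\sum_{j=1}^dm_j^2\,|z(v_j)-z(u_j)|^2.$$

*Proof.* Write $(1-s)^{-1/2}=\sum_ka_ks^k$, where all $a_k>0$. With $x=2u-1$ and $z=z(u)$, the right side of (1) is $(1-sz)^{-1/2}(1-s/z)^{-1/2}$. Therefore
$$L_m(2u-1)=\sum_{k=0}^ma_ka_{m-k}\,z^{2k-m}.$$
The weights $a_ka_{m-k}$ sum to $1$, the coefficient of $s^m$ in $(1-s)^{-1}$. Hence
$$P_{\mathbf m}(\mathbf u)=\mathbb E\prod_jz(u_j)^{K_j}$$
for independent, symmetric, integer random variables $K_j$ with $|K_j|\le m_j$. This gives the first bound.

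Now let $\zeta_j=z(v_j)/z(u_j)$ and $\phi_j=\mathbb E\,\zeta_j^{K_j}$, which lies in $[-1,1]$ by symmetry. By Jensen's inequality, and since $1-xy\le(1-x)+(1-y)$ on $[-1,1]^2$,
$$|P_{\mathbf m}(\mathbf v)-P_{\mathbf m}(\mathbf u)|^2\le\mathbb E\Big|\prod_j\zeta_j^{K_j}-1\Big|^2=2\Big(1-\prod_j\phi_j\Big)\le\sum_j2(1-\phi_j)=\sum_j\mathbb E\,|\zeta_j^{K_j}-1|^2.$$
Finally, $|\zeta_j^{K_j}-1|\le m_j|\zeta_j-1|=m_j|z(v_j)-z(u_j)|$. ∎

**Lemma 2.** *For all $i$ and $j$, $\ \mathbb E\,|z(\widehat U_{ij})-z(U_{ij})|^2\le4/n$.*

*Proof.* For $u=\cos^2\theta$ and $v=\cos^2\theta'$, we have
$$|z(v)-z(u)|=2|\sin(\theta-\theta')|,\qquad v-u=\sin(\theta-\theta')\sin(\theta+\theta').$$
As $\sin(\theta+\theta')\ge\sin\theta\cos\theta'=\sqrt{(1-u)v}$, it follows that
$$v(1-u)\,|z(v)-z(u)|^2\le4(v-u)^2.\tag{5}$$

The variables $U_{1j},\dots,U_{nj}$ are independent and uniform. Almost surely they are distinct and ordered like $X_{1j},\dots,X_{nj}$. Given $U_{ij}=u\in(0,1)$, the variable $\widehat U_{ij}$ thus takes the value $r/n$, $1\le r\le n$, with probability
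$$\binom{n-1}{r-1}u^{r-1}(1-u)^{n-r}=\frac{r/n}{u}\,\mathbb P(S=r/n),\qquad\text{where } nS\sim\mathrm{Bin}(n,u).$$
By (5),
$$\mathbb E\big[|z(\widehat U_{ij})-z(u)|^2\,\big|\,U_{ij}=u\big]=\frac{\mathbb E\big[S\,|z(S)-z(u)|^2\big]}u\le\frac{4\,\mathbb E(S-u)^2}{u(1-u)}=\frac4n.\qquad∎$$

### Proof of Proposition 1

If $\mathbf m$ has at most one nonzero component, the error is zero. Otherwise
$$\frac{\widehat\rho_{\mathbf m}-\rho_{\mathbf m}}{\prod_j\sqrt{2m_j+1}}=\frac1n\sum_{i=1}^n\big(P_{\mathbf m}(\widehat{\mathbf U}_i)-P_{\mathbf m}(\mathbf U_i)\big)+\frac1n\sum_{i=1}^n\big(P_{\mathbf m}(\mathbf U_i)-\mathbb EP_{\mathbf m}(\mathbf U)\big).$$
By Lemmas 1 and 2, each term of the first average has norm at most $2|\mathbf m|/\sqrt n$ in $\mathbb L^2(\mathbb P)$. The terms of the second average are independent and centred, with variance at most $1$, so this average has norm at most $1/\sqrt n$. The triangle inequality gives the result. ∎

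### Proof of Proposition 2

By Parseval's identity,
$$\|\widehat c^{[\mathbf N]}-c\|_2^2=\sum_{\mathbf m\le\mathbf N}(\widehat\rho_{\mathbf m}-\rho_{\mathbf m})^2+\sum_{\mathbf m\not\le\mathbf N}\rho_{\mathbf m}^2.$$
Proposition 1 and the identity $\sum_{m=0}^N(2m+1)=(N+1)^2$ give the first term of (3). Each index $\mathbf m\not\le\mathbf N$ has weight at least $\min_j(N_j+1)^{\beta_j}$ in (2), and the index $\mathbf 0$ contributes $1$ to (2). This gives the second term. ∎

### Proof of Proposition 3

Put $t=n^{1/(2d+b+4)}$ and $N=N_{\max}$, so that $1\le N\le t<N+1$. Since $1+2|\mathbf N|\le(1+2\sqrt d)N$, the first term of (3) is at most
$$A\,N^{2d+2}/n\le A\,t^{2d+4}/n=A\,t^{-b}.$$
By $(\mathbf H'')$, the second term is at most $(L-1)d\,t^{-b}<Ld\,t^{-b}$. This proves the risk bound. The bound on $A$ follows from $(1+2\sqrt d)^2\le8d+2$.

*i)* If $N\ge2$, then $A\le(8d+2)(9/4)^d\le(8d^2+2)3^d$. If $N=1$, then $A/3^d=(1+2\sqrt d)^2(4/3)^d$. For $d=2,\dots,8$ this is less than $27,48,80,127,196,297,443$ respectively, while $8d^2+2$ equals $34,74,130,202,290,394,514$.

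*ii)* Since $N_j\le N$ and $\beta_j>b$, condition (4) gives
$$(N_j+1)^{-\beta_j}=N_j^{-\beta_j}(1+1/N_j)^{-\beta_j}\le d\,N^{-b}(1+1/N)^{-b}<d\,t^{-b}.\qquad∎$$

### Proof of Corollary 1

We have $\tau^{b/\beta_j}<N_j+1\le2\tau^{b/\beta_j}$, $\ N_{\max}\le\tau^\gamma$ and $\sum_jb/\beta_j=1$. The first term of (3) is therefore at most
$$(8d+2)\,\tau^{2\gamma}\,4^d\tau^2/n=(8d+2)4^d\,\tau^{-b},$$
and the second is less than $L\tau^{-b}$. ∎
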